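# How far can smoothing be de-sequentialized? An exact parallel-in-time smoother with optimal span

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel-in-time smoothers, such as de-Sequentialized Monte Carlo (dSMC), process $T$ observations of a state-space model in $O(\log T)$ parallel steps. We ask whether this is the best possible. For models with bounded stitching weights that mix within $m$ time steps, we show that the optimal span on a shared-memory machine with exclusive writes is $\Theta(\log m+\log\log T)$. Logarithmic span is therefore optimal when no mixing is assumed, but for strongly mixing models it can be reduced to $\log\log T$, and no further. The upper bound is attained on general state spaces by a sampler whose output has exactly the smoothing distribution. The lower bound holds for any number of processors, for data drawn from the model, and even if a total variation error of $0.99$ is allowed.

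**Keywords:** Parallel methods; Particle smoothing; Perfect simulation; Span complexity; Lower bounds

## 1 Introduction

A state-space model consists of a hidden Markov chain $X_{0:T}$ on a space $\mathcal X$, with initial law $\mathbb P_0$ and kernels $P_t$, together with noisy observations of its states. If $h_t(x_t)$ is the likelihood of the observation at time $t$, the law of the trajectory given the data is the smoothing distribution

$$
\mathbb Q_T(dx_{0:T})\propto \mathbb P_0(dx_0)\prod_{t=0}^T h_t(x_t)\prod_{t=1}^T P_t(dx_t\mid x_{t-1}).
$$

Classical smoothers sweep along the time axis. Their *span*, the running time when processors are plentiful, is at least linear in $T$. Parallel scans reduce it to $O(\log T)$ for linear Gaussian and finite-state models (Särkkä and García-Fernández, 2021; Hassan et al., 2021). For general models, the dSMC algorithm of Corenflos et al. (2022) stitches blocks of $N$ particles together and approximates $\mathbb Q_T$ with span $O(\log T\log N)$.

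In each case the factor $\log T$ is the depth of a binary tree over $\{0,\dots,T\}$. This article asks whether that factor belongs to the smoothing problem or only to the tree. The analysis of dSMC assumes that the normalized stitching weights are bounded above, and gives two-sided bounds on the weights as a sufficient condition. We find that these two hypotheses lead to different answers: $\log T$ for the first and $\log\log T$ for the second.

### 1.1 Related work

The dSMC algorithm is an instance of divide-and-conquer SMC (Lindsten et al., 2017; Kuntz et al., 2024). The recent importance smoother of Brady et al. (2026) has the same $O(\log T\log N)$ span. Both are approximate for finite $N$.

Exact sampling from $\mathbb Q_T$ on general spaces was considered by Andrieu et al. (2012). Lee et al. (2014) obtain expected cost $O(T^2)$ under regularity conditions. Ensemble rejection sampling (Deligiannidis et al., 2020) costs $O(T^3)$ under two-sided bounds on the weights. Whiteley and Lee (2016) treat finite state spaces, and Chan (2026) treats scalar log-concave models. These works do not give sublogarithmic span. Corenflos et al. (2022) close with the hope of an exact sampler with logarithmic span.

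It is well known that forgetting allows distant blocks to be processed in parallel (Gonzalez et al., 2009; Singh et al., 2017; Briand and Grubmüller, 2026). On a *finite* state space, scans over windows of length $O(\log T)$ give an *approximate* smoother with span $O(\log\log T)$, and we regard this as folklore. For finite spin systems, spatial mixing also yields exact local samplers (Feng and Yin, 2018; Anand and Jerrum, 2022). These compute conditional probabilities on finite regions, which are intractable integrals here.

Feng et al. (2017) prove that distributed sampling on a path needs $\Omega(\log T)$ rounds when messages move one edge per round. This does not bound the span, because a shared-memory machine reads any cell in one step. We know of no earlier lower bound on the span of smoothing, and of no exact smoother with span $o(\log T)$ on general state spaces.

We use several existing ideas:

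- the partial smoothing distributions and rejection-based stitching of Corenflos et al. (2022);
- the path exchange argument of Karlin and McGregor (1959);
- randomized telescoping sums (Rhee and Glynn, 2015);
- coalescing random maps (Propp and Wilson, 1996), in the form of the rejection coupler of Murdoch and Green (1998);
- the random walk in the Bernoulli factory of Huber (2016), which Lee et al. (2014) use for a similar purpose;
- the degree method for parallel machines of Dietzfelbinger et al. (1994).

### 1.2 Contributions

Section 2 states the assumptions and gives an exact sampler for blocks. Section 3 treats weights that are bounded below. Its main step is an unbiased estimator of the backward message that is nonnegative, bounded, and looks at a geometrically distributed number of future observations. Section 4 extends the construction to any mixing lag $m$ and proves the upper bound $O(\log m+\log\log T)$ (Proposition 4.2). Section 5 proves the matching lower bound (Proposition 5.2), and shows that for weights bounded below the span becomes constant if concurrent writes are allowed. Section 6 discusses the limitations.

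## 2 Exact stitching

### 2.1 Partial smoothing distributions

Let $\nu_0\propto h_0\mathbb P_0$, and let $\nu_1,\dots,\nu_T$ be probability measures such that

$$
h_t(z)P_t(dz\mid x)=c_t\,\omega_t(x,z)\,\nu_t(dz),\qquad 0\le\omega_t\le 1,
$$

for some constants $c_t$. We assume that each $\nu_t$ can be sampled and each $\omega_t$ evaluated. As for lazy rejection resampling in dSMC, this amounts to knowing an upper bound on each weight.

**Definition 2.1.** For $0\le a\le b\le T$, the partial smoothing distribution is

$$
\mathbb Q_{a:b}(dx_{a:b})=\frac1{L_{a:b}}\prod_{t=a}^b\nu_t(dx_t)\prod_{t=a+1}^b\omega_t(x_{t-1},x_t),
$$

where the normalizing constant $L_{a:b}$ is assumed positive. The *bridged weights* are $\omega_{t-1,t}=\omega_t$ and, for $t\ge s+2$,

$$
\omega_{s,t}(x,z)=\int\omega_{s+1}(x,x_{s+1})\,\omega_t(x_{t-1},z)\,\mathbb Q_{s+1:t-1}(dx_{s+1:t-1}).
$$

We have $\mathbb Q_{0:T}=\mathbb Q_T$. For $a<c\le b$, the definition gives the stitching identity

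$$
\omega_c(x_{c-1},x_c)\,\mathbb Q_{a:c-1}\otimes\mathbb Q_{c:b}=Z_{a,c,b}\,\mathbb Q_{a:b},\qquad Z_{a,c,b}=\frac{L_{a:b}}{L_{a:c-1}L_{c:b}}. \tag{1}
$$

**Definition 2.2.** Let $\varepsilon\in(0,1)$ and $m\in\{1,\dots,T+1\}$. The model is *$(\varepsilon,m)$-mixing* if

- **(A1)** $Z_{a,c,b}\ge\varepsilon$ whenever $a<c\le b$, and
- **(A2)** $\omega_{s,t}\ge\varepsilon$ whenever $m\le t-s<2m$.

For $m=T+1$, condition (A2) is empty. What remains bounds the normalized weights $\omega_c/Z_{a,c,b}$ by $1/\varepsilon$, as in the convergence analysis of dSMC.

For $m=1$, the definition reduces to the strong mixing condition $\varepsilon\le\omega_t\le1$, which implies (A1) by (1). The constrained random walk of Corenflos et al. (2022) is an example, with $\varepsilon=e^{-2/\sigma^2}$. Intermediate values of $m$ allow weights that vanish and models that forget slowly.

Throughout, $T\ge3$, and the algorithms know $\varepsilon$ and $m$. The letter $C$ denotes constants that depend only on $\varepsilon$ and may change from line to line.

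### 2.2 Machine model

We use a synchronous parallel random-access machine with concurrent reads and exclusive writes (CREW PRAM). Initially one processor is active for each time index. In one step, a processor can read a cell, perform an elementary operation, write a cell, and start one more processor. The elementary operations are real arithmetic, standard functions, evaluating $\omega_t$, and turning a uniform variable into a draw from $\nu_t$.

The *span* is the number of steps until all processors have stopped, and the *work* is the total number of operations. Randomness comes from a read-only array of independent uniform variables, as with a counter-based generator. Each call to a random routine below owns a separate part of this array. Two processors that reproduce the same call therefore obtain the same result.

**Definition 2.3.** A function of the random array is *fast* if, for every integer *budget* $n\ge2m$, one processor can launch a computation of span at most $C\log n$ that returns either the value of the function or the symbol OVERFLOW, the latter with probability at most $Ce^{-\sqrt n/C}$.

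**Proposition 2.1.** Any $T+1$ fast variables, with common constants, can be computed with expected work at most $CTm^C$. For every $\delta\in(0,1)$, the span is at most $C\{\log m+\log\log(T/\delta)\}$ with probability at least $1-\delta$.

*Proof.* Each processor tries the budgets $n_j=(2m)^{2^j}$, $j=0,1,\dots$, on the same random array, until one does not overflow. This happens almost surely, and the value returned is the required one.

Let $n_*=\{C\log(CT/\delta)\}^2$. At any given budget $n\ge n_*$, the probability that some variable overflows is at most $\delta$. The first $n_j\ge n_*$ satisfies $n_j\le\max(2m,n_*^2)$. The span used up to and including that budget is at most $C\sum_{i\le j}\log n_i\le2C\log n_j$.

The number of processors at most doubles at each step, so a run with budget $n$ has work at most $n^C$. The expected work per variable is therefore at most $(2m)^C+C\sum_{j\ge0}n_j^{2C}e^{-\sqrt{n_j}/C}$, and the sum is bounded uniformly in $m$. ∎

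### 2.3 Sampling a block

Identity (1) suggests sampling a block by recursive rejection. We fix the number of attempts at each node and allow the node to fail, so that each level of the recursion takes a constant number of steps. Put $K=\lceil3/\varepsilon\rceil$.

**Algorithm 1: Try$(a,b)$.**

1. If $a=b$, return a draw from $\nu_a$.
2. Otherwise let $c=\lceil(a+b)/2\rceil$, and make $K$ independent attempts in parallel. An attempt calls Try$(a,c-1)$ and Try$(c,b)$ independently and in parallel. If neither fails, it accepts the concatenated path with probability $\omega_c(x_{c-1},x_c)$.
3. Return the accepted path with the smallest index, or fail if there is none.

Let Block$(a,b)$ be the first successful output in an infinite sequence of independent calls to Try$(a,b)$.

**Proposition 2.2.** Under (A1), Try$(a,b)$ has span at most $C\log(b-a+2)$ and succeeds with probability at least $1/2$. Given success, its output has law $\mathbb Q_{a:b}$. Hence Block$(a,b)\sim\mathbb Q_{a:b}$. If $n\ge\max(2,b-a)$, it can be computed with span $C\log n$ and overflow probability at most $2^{-n}$.

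*Proof.* We use induction on $b-a$. Let $p,p'\ge1/2$ be the success probabilities of the two subcalls. By (1), an attempt accepts a path in a set $E$ with probability $pp'Z_{a,c,b}\,\mathbb Q_{a:b}(E)$. This gives the conditional law. All $K$ attempts fail with probability at most $(1-\varepsilon/4)^K\le e^{-3/4}<1/2$.

A node passes up only its two endpoints and pointers to its two halves, so each level takes at most $C$ steps. The full path is recovered by following the pointers down the tree. For the last claim, run the first $n$ calls in parallel and select the first success. ∎

## 3 An exact smoother for positive weights

In this section $\varepsilon\le\omega_t\le1$. For use in Section 4, we allow the weights to be estimated. Each evaluation, including those in Algorithm 1, uses its own random numbers and returns a value

$$
\widehat\omega_t(x,z)\in[\varepsilon,1]\quad\text{with}\quad\mathbb E\,\widehat\omega_t(x,z)=\omega_t(x,z). \tag{2}
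$$

Let $\rho_t$ be the law of $x_t$ under $\mathbb Q_{t:T}$. By (1), $\rho_T=\nu_T$ and

$$
\rho_t(dx)\propto g_t(x)\,\nu_t(dx),\qquad g_t(x)=\int\omega_{t+1}(x,z)\,\rho_{t+1}(dz)\ge\varepsilon,\qquad t<T. \tag{3}
$$

Also by (1), $\mathbb Q_{0:T}$ is the law of a Markov chain with initial law $\rho_0$ and kernels

$$
M_t(x,dz)\propto\omega_t(x,z)\,\rho_t(dz). \tag{4}
$$

The backward message $g_t$ depends on every observation after time $t$. We first show how to sample $\rho_t$ exactly while reading only a few of them.

### 3.1 An exchange identity

**Proposition 3.1.** Let $a\le b<T$, and let $X\sim\mathbb Q_{a:b+1}$ and $X'\sim\mathbb Q_{a:b}$ be independent. For $a<s\le b$, put

$$
\alpha_s=\omega_s(X_{s-1},X'_s)\,\omega_s(X'_{s-1},X_s).
$$

Then, for every bounded measurable $\varphi$,

$$
\mathbb E[\varphi(X_a)-\varphi(X_a')]=\mathbb E\Big[\{\varphi(X_a)-\varphi(X_a')\}\prod_{s=a+1}^b(1-\alpha_s)\Big].
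$$

*Proof.* We have

$$
1-\prod_{s=a+1}^b(1-\alpha_s)=\sum_{s=a+1}^b\alpha_s\prod_{a<u<s}(1-\alpha_u).
$$

It suffices to show that each term of this sum, multiplied by $\varphi(X_a)-\varphi(X'_a)$, has mean zero. With respect to the product of the measures $\nu_u$, the pair $(X,X')$ has density proportional to

$$
\omega_{b+1}(x_b,x_{b+1})\prod_{u=a+1}^b\omega_u(x_{u-1},x_u)\,\omega_u(x'_{u-1},x'_u).
$$

Fix $s$ and exchange $x_{a:s-1}$ with $x'_{a:s-1}$. This preserves the reference measure, the factors of the density with index other than $s$, and every $\alpha_u$ with $u<s$. The factor with index $s$, multiplied by $\alpha_s$, is the product of the four values $\omega_s(v,w)$ with $v\in\{x_{s-1},x'_{s-1}\}$ and $w\in\{x_s,x'_s\}$. It is therefore preserved too. Since $\varphi(x_a)-\varphi(x'_a)$ changes sign, the integral vanishes. ∎

The product in this identity is at most $(1-\varepsilon^2)^{b-a}$ for *every* pair of paths. This deterministic bound keeps the estimator below nonnegative.

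### 3.2 Sampling the backward distributions

Set

$$
r=1-\varepsilon^2,\qquad \ell_0=\lceil3\varepsilon^{-2}\log(1/\varepsilon)\rceil,\qquad\kappa=r^{\ell_0}/\varepsilon^2\le\varepsilon .
$$

**Algorithm 2: an estimate $\widehat g_t(x)$, for $t<T$.** Write $a=t+1$. All draws are independent.

1. Draw $X^\circ=\text{Block}(a,\min(a+\ell_0,T))$. Draw $\Lambda$ from the shifted geometric law $\mathbb P(\Lambda=\ell)=r^\ell/\kappa$, $\ell\ge\ell_0$.
2. Put $b=a+\Lambda$. If $b\ge T$, return $\widehat\omega_a(x,X^\circ_a)$.
3. Otherwise draw $X=\text{Block}(a,b+1)$ and $X'=\text{Block}(a,b)$, and compute
$$
R=\prod_{s=a+1}^b\frac{1-\widehat\omega_s(X_{s-1},X'_s)\,\widehat\omega_s(X'_{s-1},X_s)}{r}.
$$
4. Return $\widehat\omega_a(x,X_a^\circ)+\kappa R\,\{\widehat\omega_a(x,X_a)-\widehat\omega_a(x,X'_a)\}$.

**Proposition 3.2.** Almost surely $0\le\widehat g_t(x)\le2$, and $\mathbb E\,\widehat g_t(x)=g_t(x)$.

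*Proof.* By (2), $R\in[0,1]$. The first term in step 4 lies in $[\varepsilon,1]$, and the second has modulus at most $\kappa\le\varepsilon$. This gives the bounds.

Let $\mu_\ell$ be the mean of $\omega_a(x,x_a)$ under $\mathbb Q_{a:\min(a+\ell,T)}$. The first term has mean $\mu_{\ell_0}$. Suppose that $\Lambda=\ell<T-a$. Given $X$ and $X'$, the weight estimates are independent and unbiased. By Proposition 3.1, the second term then has mean $\kappa r^{-\ell}(\mu_{\ell+1}-\mu_\ell)$. Hence

$$
\mathbb E\,\widehat g_t(x)=\mu_{\ell_0}+\sum_{\ell_0\le\ell<T-a}(\mu_{\ell+1}-\mu_\ell)=\mu_{T-a}=g_t(x).\qquad∎
$$

For $t<T$, let Head$(t)$ be the rejection sampler that proposes $x\sim\nu_t$ and accepts with probability $\widehat g_t(x)/2$, using a new estimate for each proposal. By (3) and Proposition 3.2, each proposal is accepted with probability at least $\varepsilon/2$, and the output has law $\rho_t$. Let Head$(T)$ be a draw from $\nu_T$.

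### 3.3 Algorithm

We now simulate the chain (4) by rejection, with one list of proposals at each time shared by all possible previous states.

**Algorithm 3: exact smoother.**

1. For each $t$, let $V_t^1,V_t^2,\dots$ be independent outputs of Head$(t)$, and let $U_t^1,U_t^2,\dots$ be independent uniform variables.
2. For $t\ge1$ and $i\ge1$, let $f_t(i)=\min\{j:U_t^j\le\widehat\omega_t(V_{t-1}^i,V_t^j)\}$.
3. Put $I_0=1$ and $I_t=f_t(I_{t-1})$. The output is $X_t=V_t^{I_t}$, $0\le t\le T$.

These steps define the output as a function of the random array. The next proof shows how to evaluate it in parallel.

**Proposition 3.3.** The output of Algorithm 3 has law $\mathbb Q_{0:T}$. If each weight evaluation takes one step, then for every $n\ge2$ each $X_t$ can be computed with span $C\log n$ and overflow probability at most $Ce^{-n/C}$.

*Proof.* We have $X_0\sim\rho_0$. The lists $V_t$ and $U_t$, and the random numbers used by the evaluations in $f_t$, are independent of $(I_{0:t-1},X_{0:t-1})$. Given the past, $X_t$ is therefore a rejection sample from $M_t(X_{t-1},\cdot)$. This proves the first claim.

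Put $G_0=1$ and $G_s=\min\{j:U_s^j\le\varepsilon\}$ for $s\ge1$. By (2), $f_s(i)\le G_s$ for all $i$. In particular, $G_s=1$ forces $I_s=1$. If $\tau$ is the last $s\le t$ with $G_s=1$, then

$$
I_t=f_t\circ\dots\circ f_{\tau+1}(1).
$$

With budget $n$, processor $t$ carries out the following stages in its own part of the memory.

*Stage 1.* It finds $\tau$ and $G_\tau,\dots,G_t$, and overflows if $t-\tau>n$ or if one of these $G_s$ exceeds $n$. This has probability at most $(n+2)(1-\varepsilon)^n$.

*Stage 2.* It computes $V_s^j$ for all $\max(0,t-n)\le s\le t$ and $j\le n$ in parallel. Each call to Head examines its first $n$ proposals in parallel, and each call to Block examines its first $n$ calls to Try. The stage overflows if some $\Lambda\ge n$, or if some call to Block or Head has no success. By a union bound, this has probability at most

$$
(n+1)\,n\,\big\{(1-\varepsilon/2)^n+n\,(r^{n-\ell_0}+3\cdot2^{-n})\big\}.
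$$

All blocks that are sampled have at most $n+1$ sites. By Proposition 2.2, the span of this stage is $C\log n$.

*Stage 3.* It tabulates $f_s:\{1,\dots,n\}\to\{1,\dots,n\}$ for $\tau<s\le t$, and composes these at most $n$ tables along a binary tree. Once a processor has been started for each table entry, each of the at most $\lceil\log_2n\rceil$ rounds takes a constant number of steps.

Every other operation above is a search, product or disjunction over at most $n^C$ items, and has span $C\log n$. ∎

## 4 General mixing lags

For $m>1$, we apply Algorithm 3 to every $m$-th state. The weights of this shorter model are the bridged weights. They cannot be evaluated, and their natural estimates are not bounded below. The next result repairs this. Its proof is given in Appendix A.

**Proposition 4.1.** Let $H_1,H_2,\dots$ be independent Bernoulli variables with unknown mean $p\ge\varepsilon$. From these and independent uniform variables, one can construct $\widehat p\in\{\varepsilon/2,1\}$ with $\mathbb E\,\widehat p=p$. For every $n\ge2$, it can be computed from $H_1,\dots,H_n$ with span $C\log n$ and overflow probability at most $Ce^{-\sqrt n/C}$.

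**Proposition 4.2 (Upper bound).** For every $(\varepsilon,m)$-mixing model, a trajectory with law exactly $\mathbb Q_T$ can be sampled with expected work at most $CTm^C$. For every $\delta\in(0,1)$, with probability at least $1-\delta$, the span is at most

$$
C\{\log m+\log\log(T/\delta)\}.
$$

*Proof.* By Proposition 2.1, it suffices to split a trajectory with law $\mathbb Q_{0:T}$ into fast pieces. For $m=1$, this is Proposition 3.3 with $\widehat\omega=\omega$. For $m=T+1$, the whole trajectory Block$(0,T)$ is fast by Proposition 2.2. Suppose then that $2\le m\le T$.

*Construction.* Let $J=\lfloor T/m\rfloor$. Put $s_k=km$ for $k<J$, and $s_J=T$. Every gap $s_k-s_{k-1}$ lies in $[m,2m)$. Under $\mathbb Q_{0:T}$, the *skeleton* $(x_{s_0},\dots,x_{s_J})$ has law proportional to

$$
\prod_{k=0}^J\nu_{s_k}(dx_{s_k})\prod_{k=1}^J\omega_{s_{k-1},s_k}(x_{s_{k-1}},x_{s_k}).
$$

This is a model of the form in Definition 2.1, and its weights lie in $[\varepsilon,1]$ by (A2).

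For consecutive skeleton times $s<t$ and states $x,z$, a *bridge trial* draws $\xi=\text{Block}(s+1,t-1)$ in the original model and accepts it with probability $\omega_{s+1}(x,\xi_{s+1})\,\omega_t(\xi_{t-1},z)$. The trial succeeds with probability $\omega_{s,t}(x,z)\ge\varepsilon$. An accepted path has the conditional law of $x_{s+1:t-1}$ given $x_s=x$ and $x_t=z$.

Applying Proposition 4.1 to the success indicators of independent bridge trials gives weight estimates that satisfy (2), with $\varepsilon/2$ in place of $\varepsilon$. Algorithm 3 therefore samples the skeleton exactly. The gaps are conditionally independent given the skeleton, and we fill each with the first accepted path in a new sequence of bridge trials. The result has law $\mathbb Q_{0:T}$.

*The skeleton states are fast.* Fix $n\ge2m$. The first $n$ bridge trials of a weight estimate can be run in parallel. One estimate therefore has span $C\log n$ and overflow probability at most $n2^{-n}+Ce^{-\sqrt n/C}$.

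Computing these estimates on demand, at each level of Algorithm 1, would give span of order $\log^2n$. We compute them in advance instead. The computation in Proposition 3.3 uses at most $n^C$ draws from the measures $\nu_{s_k}$, and evaluates a weight at no more than $n^C$ places. All attempts within the budget are made regardless of their outcomes. The draws and the places can therefore be listed before any weight is evaluated. Moreover, the arguments of every evaluation are two of the listed draws.

For every place and every pair of listed draws with the appropriate time indices, we compute the estimate from the random numbers owned by that place. All these estimates are computed in parallel, with span $C\log n$. The random numbers of a place are independent of the draws, so the probability that any estimate overflows is at most

$$
n^C\big(n2^{-n}+Ce^{-\sqrt n/C}\big)\le Ce^{-\sqrt n/C}.
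$$

If none overflows, each evaluation becomes a table look-up that returns the value prescribed by the construction. Proposition 3.3 now shows that each $X_{s_k}$ is fast.

*The gaps are fast.* Compute the two endpoints, and then run the first $n$ bridge trials in parallel. This adds $C\log n$ to the span and at most $n2^{-n}+(1-\varepsilon)^n$ to the overflow probability. ∎

**Corollary 4.1.** Fix $\varepsilon$ and $m$. With $N(T+1)$ initial processors, $N$ independent draws from $\mathbb Q_T$ can be generated with expected span $O(\log\log(NT))$ and expected work $O(NT)$. For every square-integrable $\varphi$, their empirical mean is unbiased and has variance $\operatorname{Var}_{\mathbb Q_T}(\varphi)/N$.

*Proof.* Run $N$ independent copies, apply Proposition 4.2 with $\delta/N$, and integrate the tail bound over $\delta$. ∎

## 5 Optimality of the span

For the lower bound we allow a stronger CREW machine. Any number of processors are active from the start, cells have unlimited size, and a processor may perform an arbitrary computation between its read and its write. The algorithm knows the model and may use any randomness independent of the data. The observations are stored one per cell. For the model below, this machine simulates that of Section 2.2 with constant slowdown.

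### 5.1 A tracking model with four states

Let $\theta=e^{-1/m}$. The state $X_t=(A_t,B_t)\in\{\pm1\}^2$ consists of a position and a velocity, and only the velocity is observed. The initial state is uniform and unobserved. For $1\le t\le T$,

$$
A_t=A_{t-1}B_t\,\xi_t,\qquad Y_t=B_t\,\zeta_t. \tag{5}
$$

Here the $B_t$ are uniform signs, the $\xi_t$ and $\zeta_t$ are signs with mean $\theta$, and all are independent. The model is time-homogeneous, with positive transition and observation probabilities. The data $Y=Y_{1:T}$ are uniform on $\{\pm1\}^T$.

**Proposition 5.1.** For every data sequence $y$, model (5) is $(1/8,m)$-mixing.

*Proof.* For $t\ge1$, take $\nu_t(a,b)=(1+\theta y_tb)/4$. Then $\omega_t((a,b),(a',b'))=(1+\theta aa'b')/2$. Its $\nu_t$-integral in the second argument is $1/2$, so every acceptance rate in (1) equals $1/2$.

For $t-s\ge2$, expand the product of the weights from $s+1$ to $t$ and average over the intermediate positions. Only the constant term and the full product survive, so

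$$
\omega_{s,t}=\tfrac14\big(1\pm\theta^{2(t-s)-1}\big).
$$

If $t-s\ge m$, this is at least $(1-e^{-1})/4>1/8$. In the remaining case $t-s=m=1$, we have $\omega_t\ge(1-e^{-1})/2$. ∎

### 5.2 The lower bound

Write $\mathbb Q_T^y$ for the smoothing distribution given data $y$. The *error* of an algorithm is the total variation distance, with values in $[0,1]$, between its output law and $\mathbb Q_T^Y$, averaged over data $Y$ drawn from the model.

**Proposition 5.2 (Lower bound).** Let $1\le m\le T+1$. Any CREW algorithm with error at most $\eta$ on model (5) satisfies

$$
\mathbb P\Big(\text{span}\le\tfrac14\log_3(m\log T)-1\Big)\le\eta+\exp(-T^{1/4}/16).
$$

*Proof.* Let $d$ be the integer part of $\frac14\log_3(m\log T)-1$. We may assume that $d\ge0$.

*Step 1: cells have low degree.* This step is the argument of Dietzfelbinger et al. (1994). Fix the random numbers. The *degree* of a real function of $y\in\{\pm1\}^T$ is that of its multilinear expansion. Let $p_k$ be the largest degree of a function of the state of one processor after $k$ steps. Let $q_k$ be the same quantity for the content of one cell. Then $p_0=0$ and $q_0=1$.

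A processor reads a cell chosen according to its state. Summing over the possible states gives $p_{k+1}\le p_k+q_k$.

For a given cell, let $w_i$ indicate that processor $i$ writes to it, and let $v_i$ be the value written. Both are functions of that processor's new state. At most one $w_i$ is nonzero, so for any function $F$,

$$
F(\text{new content})=\sum_iw_iF(v_i)+\Big(1-\sum_iw_i\Big)F(\text{old content}).
$$

Only finitely many terms are nonzero somewhere on the cube. Hence $q_{k+1}\le p_{k+1}+q_k$, and by induction $\max(p_d,q_d)\le3^d$.

*Step 2: the algorithm produces independent fair parities.* Let $\widetilde X_t=(\widetilde A_t,\widetilde B_t)$ be the content of the $t$-th output cell after $d$ steps, with a default value if the cell holds no state. Put $\ell=2\cdot3^d+1$ and $J=\lfloor T/\ell\rfloor$, and define

$$
\widetilde W_j=\widetilde A_{(j-1)\ell}\,\widetilde A_{j\ell}\prod_{(j-1)\ell<t\le j\ell}Y_t,\qquad1\le j\le J.
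$$

Let $S\subseteq\{1,\dots,J\}$ be nonempty. Then $\prod_{j\in S}\widetilde W_j$ is a function of degree at most $2\cdot3^d|S|$ multiplied by a monomial of degree $\ell|S|$, which is larger. Since $Y$ is uniform, the mean of this product is zero. As this holds for every nonempty $S$, the vector $\widetilde W$ is uniform on $\{\pm1\}^J$. It remains so after averaging over the random numbers.

*Step 3: the smoother produces biased parities.* Define $W_j$ in the same way from a pair $(X,Y)$ drawn from the model. By (5), $W_j$ is the product of $\xi_t\zeta_t$ over the $j$-th interval. The $W_j$ are therefore independent, with mean $\beta=e^{-2\ell/m}$.

The squared Hellinger affinity between a sign of mean $\beta$ and a uniform sign is $(1+\sqrt{1-\beta^2})/2\le e^{-\beta^2/4}$. Affinities multiply over independent coordinates, and total variation is at least one minus the affinity. Consequently

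$$
\big\|\mathrm{Law}(\widetilde X,Y)-\mathrm{Law}(X,Y)\big\|_{\mathrm{TV}}\ge1-\exp\big(-Je^{-4\ell/m}/8\big). \tag{6}
$$

*Step 4: conclusion.* We have $3\le\ell\le3^{d+1}\le(m\log T)^{1/4}$. Since $m\log T\le T^2$, this gives $\ell\le\sqrt T$, and so $J\ge\sqrt T/2$. It also gives $\ell\le(m\log T)/27$, and so $e^{-4\ell/m}\ge T^{-1/4}$. The right side of (6) is thus at least $1-\exp(-T^{1/4}/16)$.

If the algorithm has stopped by step $d$, then $\widetilde X$ is its output. The left side of (6) is therefore at most $\eta+\mathbb P(\text{span}>d)$. ∎

Propositions 4.2, 5.1 and 5.2 together answer the question of the introduction.

**Corollary 5.1.** Fix $\varepsilon\le1/8$ and $\eta\in[0,1)$. In the worst case over $(\varepsilon,m)$-mixing models, the smallest expected span with which a CREW machine can sample $\mathbb Q_T$ to total variation error $\eta$ is

$$
\Theta(\log m+\log\log T)
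$$

as $T\to\infty$, uniformly in $1\le m\le T+1$.

In particular, approximate sampling needs the same order of span as exact sampling. The dependence of the span of dSMC on $T$ is optimal under (A1) alone, and exponentially larger than necessary under strong mixing.

### 5.3 Concurrent writes

Exclusive writing was used in Step 1 above, and the lower bound fails without it. The proof of the following result is given in Appendix B.

**Proposition 5.3.** Suppose that $\varepsilon\le\omega_t\le1$. Let all processors be active from the start, with the elementary operations of Section 2.2, and allow several of them to write the same value to one cell. Then there is an exact sampler for $\mathbb Q_T$ that, with probability at least $1-1/T$, stops within $C$ steps and uses $T^{1+o(1)}$ processors.

## 6 Discussion

The optimal span of smoothing is the logarithm of $m\log T$, which is the distance over which information must be combined to get all $T$ states right at once. A tree over the whole time axis is needed only when the model does not forget.

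These are complexity results, and we report no experiments. The constants are large: a single call to Try on the shortest window of Algorithm 2 already makes about $\ell_0^{\log_2(2K)}$ draws. We do not claim that the sampler is faster than dSMC on present hardware. A later step that sums over all times, such as the parameter update of a Gibbs sampler, still has span of order $\log T$. So does starting $T$ processors from a single one.

The sampler must be given valid values of $\varepsilon$ and $m$. Condition (A2) is uniform over the state space, which excludes the usual Gaussian autoregressions on $\mathbb R^d$. We do not know whether a drift condition can replace it. Finally, the lower bound concerns the joint law of the trajectory, and is a worst case over models. Particular models, or single marginals at fixed accuracy, can be easier.

## References

Anand, K. and Jerrum, M. (2022). Perfect sampling in infinite spin systems via strong spatial mixing. *SIAM J. Comput.*, 51.

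Andrieu, C., Chopin, N., Doucet, A., and Rubenthaler, S. (2012). Perfect simulation for the Feynman–Kac law on the path space. arXiv:1210.0376.

Brady, J.-J., Nüsken, N., and Li, Y. (2026). Efficient learning of deep state space models via importance smoothing. arXiv:2605.21108.

Briand, E. and Grubmüller, H. (2026). Scalable non-parametric Bayesian inference of free energy landscapes and emission functions from observations. arXiv:2611.24678.

Chan, J. C. C. (2026). Exact rejection sampling for non-Gaussian state space models. arXiv:2608.21619.

Corenflos, A., Chopin, N., and Särkkä, S. (2022). De-Sequentialized Monte Carlo: a parallel-in-time particle smoother. *J. Mach. Learn. Res.*, 23. arXiv:2202.02264.

Deligiannidis, G., Doucet, A., and Rubenthaler, S. (2020). Ensemble rejection sampling. arXiv:2001.09188.

Dietzfelbinger, M., Kutyłowski, M., and Reischuk, R. (1994). Exact lower time bounds for computing Boolean functions on CREW PRAMs. *J. Comput. System Sci.*, 48.

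Feng, W., Sun, Y., and Yin, Y. (2017). What can be sampled locally? In *PODC*.

Feng, W. and Yin, Y. (2018). On local distributed sampling and counting. In *PODC*.

Gonzalez, J., Low, Y., and Guestrin, C. (2009). Residual splash for optimally parallelizing belief propagation. In *AISTATS*.

Hassan, S., Särkkä, S., and García-Fernández, Á. F. (2021). Temporal parallelization of inference in hidden Markov models. *IEEE Trans. Signal Process.*, 69.

Huber, M. (2016). Nearly optimal Bernoulli factories for linear functions. *Combin. Probab. Comput.*, 25.

Karlin, S. and McGregor, J. (1959). Coincidence probabilities. *Pacific J. Math.*, 9.

Kuntz, J., Crucinio, F. R., and Johansen, A. M. (2024). The divide-and-conquer sequential Monte Carlo algorithm: theoretical properties and limit theorems. *Ann. Appl. Probab.*, 34.

Lee, A., Doucet, A., and Łatuszyński, K. (2014). Perfect simulation using atomic regeneration with application to sequential Monte Carlo. arXiv:1407.5770.

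Lindsten, F., Johansen, A. M., Naesseth, C. A., Kirkpatrick, B., Schön, T. B., Aston, J., and Bouchard-Côté, A. (2017). Divide-and-conquer with sequential Monte Carlo. *J. Comput. Graph. Statist.*, 26.

Murdoch, D. J. and Green, P. J. (1998). Exact sampling from a continuous state space. *Scand. J. Statist.*, 25.

Propp, J. G. and Wilson, D. B. (1996). Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures Algorithms*, 9.

Rhee, C.-H. and Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. *Oper. Res.*, 63.

Särkkä, S. and García-Fernández, Á. F. (2021). Temporal parallelization of Bayesian smoothers. *IEEE Trans. Automat. Control*, 66.

Singh, S. S., Lindsten, F., and Moulines, E. (2017). Blocking strategies and stability of particle Gibbs samplers. *Biometrika*, 104.

Whiteley, N. and Lee, A. (2016). Perfect sampling for nonhomogeneous Markov chains and hidden Markov models. *Ann. Appl. Probab.*, 26.

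## A Proof of Proposition 4.1

We use the random walk of Huber (2016), but change its parameter on a deterministic schedule. The increments are then independent and can be drawn in parallel.

Put $u=1-p$ and

$$
\lambda_k=1-\frac{3\varepsilon}4+\frac{\varepsilon}{4\sqrt k},\qquad k\ge1.
$$

The sequence decreases from $\lambda_1=1-\varepsilon/2$ and stays above $u$. Let $\Gamma_k$ be independent, with $\mathbb P(\Gamma_k=j)=(1-\lambda_k)\lambda_k^{j-1}$ for $j\ge1$. Define

$$
S_0=1,\qquad S_k=S_{k-1}-1+H_k\Gamma_k .
$$

At step $k$, if $S_k=0$, stop and set $D=1$. Otherwise, with probability $1-(\lambda_{k+1}/\lambda_k)^{S_k}$, stop and set $D=0$. The output is $\widehat p=1-\lambda_1D\in\{\varepsilon/2,1\}$.

*Stopping time.* Consider the walk without stopping. The variables $H_k\Gamma_k$ are independent and nonnegative. Their means are $p/(1-\lambda_k)\ge4/3$, and their second moments are at most $2/(1-\lambda_k)^2\le8/\varepsilon^2$.

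A sum of independent nonnegative variables whose second moments add up to at most $v$ falls $w$ below its mean with probability at most $e^{-w^2/(2v)}$. This follows from Chernoff's method and the inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$. Taking $w=k/6$ gives

$$
\mathbb P(S_k<k/6)\le e^{-\varepsilon^2k/576}.
$$

Outside an event of probability $Ce^{-n/C}$, we thus have $S_k\ge n/12$ for all $\lceil n/2\rceil\le k\le n$. Given such a walk, the probability of not having stopped by step $n$ is at most

$$
\Big(\frac{\lambda_{n+1}}{\lambda_{\lceil n/2\rceil}}\Big)^{n/12}\le\exp\Big(-\frac n{12}\cdot\frac{\varepsilon(\sqrt2-1)}{4\sqrt{n+1}}\Big)\le e^{-\sqrt n/C}.
$$

In particular, the procedure stops almost surely.

*Mean.* Let $\mathcal M_k=D$ if the procedure has stopped by the end of step $k$, and $\mathcal M_k=(u/\lambda_{k+1})^{S_k}$ otherwise. With the convention $0^0=1$,

$$
\mathbb E\big[(u/\lambda_k)^{H_k\Gamma_k}\big]=u+p\,\frac{1-\lambda_k}{\lambda_k}\,\frac u{1-u}=\frac u{\lambda_k}.
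$$

Suppose that the procedure has not stopped before step $k$. Averaging $\mathcal M_k$ over the stopping decision gives $(u/\lambda_k)^{S_k}$. Averaging this over the increment gives $(u/\lambda_k)^{S_{k-1}}=\mathcal M_{k-1}$. Hence $(\mathcal M_k)$ is a martingale with values in $[0,1]$, and $\mathbb ED=\mathcal M_0=u/\lambda_1$. It follows that $\mathbb E\,\widehat p=p$.

*Span.* Draw the first $n$ increments in parallel and compute their prefix sums. Make the stopping decisions in parallel, and select the first step at which the procedure stops. Overflow if there is none. ∎

## B Proof of Proposition 5.3

With concurrent writes, a conjunction of $k$ bits takes constant time: a cell is set to $1$, and every processor holding a $0$ overwrites it. The first $1$ among $k$ bits can then be found by $k$ simultaneous conjunctions. This handles all searches and overflow checks in the proof of Proposition 3.3. Three operations remain.

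*The product $R$.* Replace it by the conjunction of independent Bernoulli variables whose means are its factors. The new $R$ lies in $[0,1]$ and has the same conditional mean, so Proposition 3.2 still holds.

*The routine Block.* Cut a block of $\ell$ sites into at most $\lceil\sqrt\ell\rceil$ pieces, each with at most $\lceil\sqrt\ell\rceil$ sites. Sample each piece by rejection from the product of the $\nu_t$. Then accept the concatenation with probability equal to the product of the weights at the junctions, and start again if it is rejected. The accepted path has law $\mathbb Q_{a:b}$.

Each acceptance test is a conjunction of independent Bernoulli variables. For $\ell\le n+1$, it succeeds with probability at least $\varepsilon^{\sqrt{n+1}}$. Running $\lceil n\,\varepsilon^{-\sqrt{n+1}}\rceil$ attempts in parallel at both levels takes constant time and $e^{C\sqrt n}$ processors. The overflow probability is at most $e^{C\sqrt n-n}$.

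*The composition of tables.* To compose $k\le\lceil\sqrt n\rceil$ tables $f_1,\dots,f_k$, test every sequence $(i_0,\dots,i_k)\in\{1,\dots,n\}^{k+1}$ for the relations $i_j=f_j(i_{j-1})$. For each $i_0$, exactly one sequence passes, and it writes $i_k$. Two such rounds compose $n$ tables.

With budget $n$, each $X_t$ is therefore computed in constant time by $\exp(C\sqrt n\log n)$ processors, with overflow probability at most $Ce^{-n/C}$. Take $n$ to be a sufficiently large multiple of $\log T$. The total number of processors is then $T^{1+o(1)}$, and no state overflows with probability at least $1-1/T$. Any state that does overflow is recomputed from the same random array with successively doubled budgets, so the output is exact. ∎
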